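# Even Better Strategies for Benaloh Challenge: Any Horizon, Any Prior on the Attacker's Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Benaloh challenge, a voter may audit several encryptions of her vote before she casts one. Jamroga determined what she gains by committing to a randomized audit strategy against a malicious device. His theorem assumes that at most one audit is allowed, and that the voter knows the attacker's payoffs.

We remove both assumptions. We determine the Stackelberg value of the one-voter game for every number of rounds, finite or infinite, and every prior on the attacker's payoffs. With at least two rounds, it strictly exceeds the voter's payoff in every Nash equilibrium. For known payoffs the value has a closed form and is never attained. For atomless priors it is always attained.

## 1 Introduction

*Benaloh challenge* [2] protects a voter against a device that encrypts the wrong vote. The device commits to a ciphertext, and the voter either casts it, or opens it and starts again. Audits take effort, so she needs to know how many to perform.

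Culnane and Teague [4] modelled this choice as an inspection game. Jamroga [7] argued that the voter should be treated as a Stackelberg leader. For *two rounds and known payoffs*, his main theorem [7, Theorem 5] shows that (1) no Stackelberg equilibrium exists, (2) the Stackelberg value has an explicit formula, (3) it exceeds the Nash payoff, and (4) it is positive if the attacker's penalty is large enough. Longer Stackelberg games are not analyzed there, and incomplete information is left as future work.

In this paper, we address all four points for every horizon $N\in\{2,3,\dots,\infty\}$, with the attacker's payoffs drawn from an arbitrary prior that the voter knows. First, a Stackelberg equilibrium never exists for known payoffs, but always exists for atomless priors. Secondly, the value of each finite game solves a single recursive equation, and the value of the infinite game is the limit of these values. For known payoffs we obtain a closed form. Thirdly, the value is always strictly above the Nash payoff. Fourthly, we give explicit conditions for a positive value.

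The main tool is a structural result. The voter loses nothing by using log-concave distributions of the casting round, in which each ratio of consecutive probabilities separates the attackers who cheat earlier from those who cheat later.

**Related work.** To our knowledge, [7] remains the strongest Stackelberg analysis of this game. The recent audit-or-cast protocol in [11] refers to it for the game-theoretic background. Leadership in inspection games goes back to Maschler [9], and was studied under incomplete information in [1]. In [9,12], the inspector has a budget of inspections and commits to his Nash strategy. Our formula for known payoffs is similar in spirit, but the best commitment can come from the Nash strategy of a *shorter* game.

Von Stengel and Zamir [13] showed that, in generic finite games, the follower's tie-breaking does not affect the value, and commitment is weakly better than Nash equilibrium. We prove a strict inequality for Benaloh games, without genericity or finiteness. Fixing the follower's response and optimizing over the resulting convex set is a standard method [3,13]. In general Bayesian games, optimal commitment is NP-hard [3]. We also borrow the single-crossing argument of screening theory [10] and Dinkelbach's treatment of ratios [5].

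## 2 Benaloh Games with an Uncertain Attacker

We recall the game of [4], as presented in [7], and then add incomplete information.

### 2.1 The Inspection Game

Let $N=n_{max}\in\{2,3,\dots,\infty\}$ be the horizon. The voter $V$ picks a finite round $n_{cast}\le N$ for casting, and audits in all earlier rounds. The device $D$ picks the round $n_{cheat}\le N$ of its first false encryption, or $n_{cheat}=\infty$ for never cheating.

| Condition | Voter payoff | Device payoff |
|---|---|---|
| $n_{cast}<n_{cheat}$ | $Succ_V-(n_{cast}-1)c_{audit}$ | $0$ |
| $n_{cast}=n_{cheat}$ | $-Fail_V-(n_{cast}-1)c_{audit}$ | $Succ_D$ |
| $n_{cast}>n_{cheat}$ | $-n_{cheat}\,c_{audit}$ | $-Fail_D$ |

As in [7], all parameters are positive and $c_{audit}<Fail_V$. We abbreviate
$$S=Succ_V,\quad F=Fail_V,\quad c=c_{audit},\quad A=S+F,\quad R=\frac{Succ_D}{Succ_D+Fail_D}.$$

A strategy of the voter is a distribution $p=(p_n)$ of $n_{cast}$. Put $T_n=\sum_{j\ge n}p_j$. Divided by $Succ_D+Fail_D$, the device's expected payoff from cheating in round $k$ is
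$$g_k(R)=RT_k-T_{k+1},\qquad\text{so that}\qquad g_k(R)-g_{k+1}(R)=Rp_k-p_{k+1}. \tag{1}$$
Never cheating gives $g_\infty=0$. The voter's expected payoff is
$$u(p,k)=S(1-T_k)-Fp_k-c\sum_{n=2}^{k+1}T_n, \tag{2}$$
where $T_\infty=p_\infty=0$. In particular,
$$u(p,k+1)-u(p,k)=Ap_k-Fp_{k+1}-cT_{k+2}. \tag{3}$$

If $n_{cheat}$ is random, we write $x_n=\Pr(n_{cheat}>n)$, with $x_0=1$. Casting in round $n$ then gives the voter
$$U_n(x)=Ax_n-Fx_{n-1}-c\sum_{j=0}^{n-2}x_j. \tag{4}$$

### 2.2 Who Is Behind the Device?

By (1), the attacker's preferences depend only on $R$, which we call his *type*. As usual in Bayesian games [6], he knows his type, while the voter knows only its distribution $\mu$. This *prior* may be any Borel probability measure on $(0,1)$. The game of [7] is the case of a point mass.

We write $G(t)=\Pr(R\le t)$ for $t\in[0,1]$. The closed support of $\mu$ in $[0,1]$ is denoted by $\Theta$, and $\Theta^\circ=\Theta\cap(0,1)$.

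## 3 Intermezzo: Solution Concepts and Threshold Strategies

**Best responses.** Let $BR_R(p)$ be the set of choices $k$, possibly including $\infty$, that maximize $g_k(R)$. It is nonempty because $g_k\to0=g_\infty$. In a *(Bayesian) Nash equilibrium*, almost every type randomizes over $BR_R(p)$, and $p$ is optimal against the resulting distribution of $n_{cheat}$.

**Commitment.** Following [7,8], we resolve the device's ties against the voter:
$$Val(p)=\int\inf_{k\in BR_R(p)}u(p,k)\,d\mu(R),\qquad SVal_N=\sup_p Val(p).$$
The number $SVal_N$ is the *Stackelberg value*. A strategy that attains it is a *Stackelberg equilibrium*.

**Threshold strategies.** Take numbers $1=\theta_0\ge\theta_1\ge\theta_2\ge\dots\ge0$, not all equal to 1, with $\theta_N=0$ if $N$ is finite. They define the *threshold strategy*
$$p^\theta_n=\frac{w_n}{\sum_j w_j},\qquad w_n=\theta_1\cdots\theta_{n-1}.$$

The proofs of all results are in Appendix A.

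**Lemma 1.**

(a) *A round $k$ with $p_k=0$ is never a best response. If $p$ has finite support, neither is $\infty$.*

(b) *A finite round $k$ belongs to $BR_R(p^\theta)$ iff $\theta_k\le R\le\theta_{k-1}$. If $R$ differs from all $\theta_n$ and from their limit, then the best response is unique, and it exceeds $n$ iff $R<\theta_n$.*

This motivates the notation
$$\Phi(\theta)=\sum_n p^\theta_n\,U_n(x),\qquad\text{where }x_n=G(\theta_n).$$

## 4 Bayesian Benaloh According to Nash

We first compute the benchmark. The polynomial $Az^2-(A+F)z+F-c$ is positive at 0 and negative at 1. Hence its roots satisfy $0<\alpha<1<\beta$.

**Theorem 1.** *For every prior and every horizon $N\ge 2$, a Nash equilibrium exists. All Nash equilibria give the voter the payoff*
$$NVal_N=A\,\frac{\alpha\beta^N-\alpha^N\beta}{\beta^N-\alpha^N}-F\quad(N<\infty),\qquad NVal_\infty=A\alpha-F=\frac{S-\sqrt{S^2+4Ac}}{2}.$$
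*This payoff is negative and does not depend on the prior.*

Thus, under Nash play, neither more rounds nor harsher penalties give the voter a positive payoff.

*Remark.* For a point mass and $N=\infty$, the voter in our equilibrium audits with the same probability $R$ in every round. This is at odds with the nonexistence of Bernoulli equilibria that [7] reports from [4]. Our statement concerns the payoff table of Section 2.1.

## 5 Bayesian Benaloh According to Stackelberg

### 5.1 Threshold Strategies Are Good Enough

Let $N$ be finite and $\kappa:\Theta^\circ\to\{1,\dots,N\}$. Define
$$P(\kappa)=\{p:\ \kappa(R)\in BR_R(p)\text{ for all }R\in\Theta^\circ\}.$$
This set is compact and convex. To *compress* a strategy, we delete the rounds of probability zero and renumber the remaining ones.

**Lemma 2.** *Every extreme point of $P(\kappa)$ compresses to a threshold strategy whose nonzero thresholds $\theta_1,\theta_2,\dots$ lie in $\Theta$.*

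**Lemma 3.** *For finite $N$, we have $SVal_N=\sup_\theta\Phi(\theta)$. Moreover, no strategy gives the voter more than $SVal_N$, however the types choose or randomize among their best responses.*

**Lemma 4.** *$SVal_N$ is nondecreasing in $N$, and $SVal_\infty=\lim_{N\to\infty}SVal_N$.*

### 5.2 How Many Audits against a Known Attacker?

For $t\in(0,1]$, let $Z_m(t)=\sum_{j=0}^{m-1}t^j$. Let $\gamma_m(t)$ be the strategy that casts in round $n\le m$ with probability $t^{n-1}/Z_m(t)$. By [7, Theorem 1], $\gamma_m(R)$ is the voter's Nash strategy in the $m$-round game against type $R$.

The payoffs of $\gamma_m(t)$ against *early* cheating (in round 1) and *late* cheating (in round $m$) are
$$E_m(t)=-c-\frac{F-c}{Z_m(t)},\qquad L_m(t)=S-\frac{At^{m-1}+c\sum_{j=0}^{m-1}jt^j}{Z_m(t)}.$$
For $t<1$, their limits are $E_\infty(t)=-F+(F-c)t$ and $L_\infty(t)=S-ct/(1-t)$.

**Theorem 2.** *Let the prior be a point mass at $R$, and let $m^*$ be the least $m$ such that*
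$$c\sum_{j=1}^m(m+1-j)R^j\ \ge\ A .$$
*Then, for every $N\in\{2,3,\dots,\infty\}$,*
$$SVal_N=\max\big\{E_N(R),\ L_{\min(N,m^*)}(R)\big\}.$$
*If $Fail_D\ge Succ_D$, the maximum equals the second term. In that case, $SVal_N$ increases strictly up to $N=m^*$ and is constant afterwards.*

For $N=2$, this gives $(S-R(F+c))/(1+R)$, which is the formula of [7]. By Lemma 1, the voter approaches $L_m(R)$ by playing $\gamma_m(R+\epsilon)$, and $E_m(R)$ by playing $\gamma_m(R-\epsilon)$. The first term can be the larger one. For $S=c=1$, $F=100$ and $R=0.99$, we have $E_\infty=-1.99$ and $L_{m^*}\approx-12$.

*Example 1.* The running example of [7] has $S=2$, $F=3$, $c=1$ and $R=1/5$. Then $m^*=21$, and the values are as follows.

| $N$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|
| $NVal_N$ | $-7/4$ | $-41/27$ | $-129/88$ | $1-\sqrt6$ |
| $SVal_N$ | $1$ | $50/31$ | $269/156$ | $\frac74+\frac1{5^{21}-1}$ |

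(The first entry is printed as $-7/6$ in [7], but the sum displayed there equals $-7/4$.) Allowing a second audit raises the Stackelberg value from 1 to about 1.61. In the infinite game, strategies that deter cheating altogether give at most $7/4$, which is slightly below the value.

### 5.3 Even Better Strategies, for Every Prior

Against several types, a single ratio need not be the best choice.

*Example 2.* Keep $S=2$, $F=3$, $c=1$, and take $N=3$. Let $R=1/2$ with probability $1/3$, and $R=1/10$ otherwise. Comparing the finitely many candidates left by Lemmas 2 and 3 gives $SVal_3=88/93$. The value is approached by thresholds slightly above $(1/2,\,1/10)$. The bolder attacker then cheats in round 2, and the more cautious one in round 3.

To state the general result, define $W_0=0$ and, for $y\in\mathbb R$ and $t\in[0,1]$,
$$W_n(y,t)=\sup_{0\le s\le t}\Big\{(A-Fs)\,G(s)-sy+s\,W_{n-1}\big(y+cG(s),\,s\big)\Big\}.$$
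The four points of our main theorem correspond to those of [7, Theorem 5].

**Theorem 3.** *Let $\mu$ be any prior, and let $N\in\{2,3,\dots,\infty\}$.*

1. *If $\mu$ is a point mass, no Stackelberg equilibrium exists. If $\mu$ has no atoms, some threshold strategy is a Stackelberg equilibrium.*
2. *For finite $N$, $SVal_N$ is the unique solution $v$ of*
$$v+F=W_{N-1}(v+c,\,1).$$
*The value $SVal_\infty$ is the limit of these solutions.*
3. *$SVal_N>NVal_N$.*
4. *If $Succ_D/Fail_D\le r$ almost surely, then*
$$SVal_N>S-cr-A\Big(\frac r{1+r}\Big)^{N-1},$$
*where the last term is 0 for $N=\infty$. Without any such bound, $SVal_N\ge S-A/m-c(m-1)/2$ for every finite $m\le N$.*

In particular, the infinite game has a positive value whenever $Succ_V\ge r\,c_{audit}$, however large $Fail_V$ is.

The recursion also leads to an algorithm.

**Corollary 1.** *Let $N$ be finite. If $\mu$ is uniform on a list of $K$ types, with repetitions allowed, then $SVal_N$ is the optimum of a linear program with $O(N^2K^3)$ constraints. For rational data, it can thus be computed in time polynomial in $N$ and the input length. Replacing an arbitrary prior by the uniform prior on its quantiles of orders $(i-\frac12)/K$, $i=1,\dots,K$, changes $SVal_N$ by at most $(A+cN)/(2K)$.*

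## 6 Conclusions, or How Much Auditing Is Enough?

The advantage of commitment found in [7] holds for every horizon $N\ge2$ and every prior. Within the model, our results suggest the following advice.

1. A limit of one audit can be expensive. Against a known attacker, the loss $S-SVal_2$ equals $(A+c)R/(1+R)$, which grows with the voter's stakes. Without a limit, the loss is below $cR/(1-R)$.
2. If the payoffs are known and $Fail_D\ge Succ_D$, nothing is gained by allowing more than $m^*$ rounds.
3. The voter does not need to know the attacker's exact payoffs. An upper bound on $Succ_D/Fail_D$ already gives the guarantee of Theorem 3(4).

**Discussion and future work.** We have not characterized when the value is attained for priors that have atoms but are not point masses. Also, as in [7], we consider one voter and an attacker who responds optimally. Attackers who control many devices and have non-additive payoffs remain to be studied.

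## A Formal Proofs

### A.1 Proofs of Sections 3 and 4

**Proof of Lemma 1.** (a) Suppose that $p_k=0$. If $T_k>0$, then $g_k=-(1-R)T_k<0=g_\infty$. If $T_k=0$, then $g_k=0$ and $p$ has finite support. Whenever the support is finite, its last round $m$ gives $g_m=Rp_m>0$. This beats both such a $k$ and $\infty$.

(b) By (1), $g_j-g_{j+1}=p_j(R-\theta_j)$. If $\theta_k\le R\le\theta_{k-1}$, then $g_j$ is nondecreasing up to $k$ and nonincreasing afterwards, with limit 0. So $k$ is a best response.

Conversely, let $k$ be a best response. Then $p_k>0$ by (a), and hence $p_j>0$ for all $j\le k$. Comparing $g_k$ with its neighbours gives the two inequalities.

Finally, let $R$ differ from the thresholds and their limit. If $R<\lim\theta_n$, no finite round qualifies, so the best response is $\infty$. Otherwise exactly one finite $k$ qualifies, and $g_k>g_{k+1}\ge0$ excludes $\infty$. ∎

**Proof of Theorem 1.** Put $q_n=x_{n-1}-x_n$. By (4), for $1\le n<N$,
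$$U_{n+1}-U_n=Fq_n-Aq_{n+1}-cx_{n-1}. \tag{5}$$
Consider any equilibrium. By Lemma 1(a), $p_n=0$ implies $q_n=0$.

We first show that $x_n>0$ for all $n<N$. Otherwise, take the least $n$ with $x_n=0$. Then $q_n=x_{n-1}>0$, and (5) equals $(F-c)x_{n-1}>0$. So $p_n=0$, and hence $q_n=0$, a contradiction.

Next, $p$ has full support. If $p_n=0$ and $n<N$, then $q_n=0$, so (5) is negative and $p_{n+1}=0$. Thus $p_n=0$ for any $n\le N$ confines $p$ to the rounds before $n$. Lemma 1(a) then gives $x_{n-1}=0$, which we have excluded.

Therefore all $U_n$ are equal, that is,
$$Ax_{n+1}-(A+F)x_n+(F-c)x_{n-1}=0\qquad(1\le n<N).$$
We have $x_0=1$. For finite $N$, also $x_N=0$ by Lemma 1(a). For $N=\infty$, the sequence is bounded. Hence, respectively,
$$x_n=\frac{\alpha^n\beta^N-\alpha^N\beta^n}{\beta^N-\alpha^N}\qquad\text{or}\qquad x_n=\alpha^n. \tag{6}$$
The voter's payoff is $U_1=Ax_1-F$, as claimed. Since $x_1\le\alpha$, it is at most $A\alpha-F=(S-\sqrt{S^2+4Ac})/2<0$.

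For existence, take the strictly decreasing sequence (6) and the quantile function $G^{-1}(\xi)=\min\{t:G(t)\ge\xi\}$. Put $\theta_n=G^{-1}(x_n)\in(0,1)$ for $1\le n<N$. Represent the type as $R=G^{-1}(\xi)$ with $\xi$ uniform on $(0,1)$. The device draws $\xi$ conditionally on its type, and cheats in the round $n$ with $x_n<\xi\le x_{n-1}$. Then $\theta_n\le R\le\theta_{n-1}$, so it best-responds to $p^\theta$. The voter is indifferent between all rounds. ∎

### A.2 Proofs of Section 5

**Proof of Lemma 2.** Let $p$ be extreme, with support $J$ of size $m$. By Lemma 1(a), $\kappa$ takes values in $J$. For strategies supported in $J$, deleting the other rounds preserves the values $g_k$ with $k\in J$, and hence the best responses. So we may assume that $p$ has full support $\{1,\dots,m\}$ and that $N=m$. The case $m=1$ is trivial.

*Step 1: best responses are monotone.* Extend $\kappa$ to all of $(0,1)$ by choosing best responses to $p$. For $n<n'$, the function $g_n-g_{n'}$ has slope $T_n-T_{n'}>0$ in $R$. Hence $\kappa$ is nonincreasing.

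Let $k_1<\dots<k_s$ be its values, and put $k_0=0$. There are $1=\rho_0\ge\rho_1\ge\dots\ge\rho_s=0$ such that $\kappa^{-1}(k_i)$ is an interval, possibly a single point, with endpoints $\rho_i$ and $\rho_{i-1}$. Also $k_s=m$, since $g_m(0)=0>g_n(0)$ for $n<m$.

*Step 2: $m-1$ constraints suffice.* For each $n\in\{1,\dots,m-1\}$, take the index $i$ with $k_i\le n<k_{i+1}$, and impose the linear constraint
$$g_n(\rho_i)\le g_{k_{i+1}}(\rho_i),\qquad\text{with equality if }n=k_i. \tag{7}$$
Let $Q$ be the set of distributions on $\{1,\dots,m\}$ that satisfy these constraints. By continuity in $R$, we have $p\in Q$.

We claim that $Q\subseteq P(\kappa)$. For any strategy in $Q$ and any $n<n'$, the difference $g_n-g_{n'}$ is nondecreasing in $R$. Suppose that $\kappa(R)=k_j$.

- If $i<j$, then $R\le\rho_i$. So (7) gives $g_n(R)\le g_{k_{i+1}}(R)$ for all rounds $n$ with $k_i\le n<k_{i+1}$.
- If $j\le i<s$, then $R\ge\rho_i$. For $k_i<n\le k_{i+1}$, (7) gives $g_{k_i}(\rho_i)\ge g_n(\rho_i)$, and hence $g_{k_i}(R)\ge g_n(R)$.

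Chaining these inequalities shows that $k_j$ maximizes $g_n(R)$ over $n\le m$. By Lemma 1(a), it is a best response.

*Step 3: all constraints are tight.* Since $p\in Q\subseteq P(\kappa)$, the point $p$ is extreme in $Q$. Suppose that some constraint (7) is slack at $p$. The tight constraints, together with $\sum_n d_n=0$, form at most $m-1$ homogeneous equations in $\mathbb R^m$. They have a solution $d\ne0$. As $p$ has full support, $p\pm\epsilon d\in Q$ for small $\epsilon$, a contradiction.

It follows that $g_n(\rho_i)=g_{n+1}(\rho_i)$ for all rounds $n$ with $k_i\le n<k_{i+1}$. By (1), $p_{n+1}=\rho_ip_n$. So $p$ is a threshold strategy.

*Step 4: the thresholds lie in $\Theta$.* Suppose that $\theta_n\notin\Theta$ for some $1\le n<m$. Multiply $p_{n+1},\dots,p_m$ by $1+\epsilon$ or by $1-\epsilon$, and renormalize. Among the consecutive ratios, only $p_{n+1}/p_n$ changes.

Since $\Theta$ is closed, for small $\epsilon$ the signs of $g_k(R)-g_{k+1}(R)$ are unchanged for all $k<m$ and $R\in\Theta^\circ$. As $k$ grows, these signs are first negative, then zero, then positive, so they determine the best responses. Both new strategies therefore lie in $P(\kappa)$, and $p$ lies strictly between them. This contradicts extremality. ∎

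**Proof of Lemma 3.** Let $Opt$ be the supremum of $\int u(p,\kappa(R))\,d\mu$ over all measurable $\kappa$ and all $p\in P(\kappa)$. Randomized best responses give no more than $Opt$, since each type could instead choose its earliest best response among those most favourable to the voter.

Clearly $SVal_N\le Opt$. Also $\Phi(\theta)\le Opt$, by assigning to $R$ the round $k$ with $\theta_k<R\le\theta_{k-1}$. It remains to show that $Opt\le SVal_N$ and $Opt\le\sup\Phi$.

Fix $\kappa$ with $P(\kappa)\ne\emptyset$. The voter's payoff is linear in $p$, so it is maximized at an extreme point of $P(\kappa)$. Compress that point and renumber $\kappa$ accordingly. This preserves the order relation between $n_{cast}$ and $n_{cheat}$, and does not increase the number of audits. By Lemma 2, it is thus enough to consider pairs $(p^\theta,\kappa)$ with $p^\theta\in P(\kappa)$.

Let $B_n=\{R\in\Theta^\circ:\kappa(R)>n\}$. These sets are nested, and Lemma 1(b) gives
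$$\Theta^\circ\cap(0,\theta_n)\subseteq B_n\subseteq(0,\theta_n].$$
For each $n\ge1$ with $\theta_n>0$, put $\theta^\epsilon_n=\theta_n+\epsilon$ if $\theta_n\in B_n$, and $\theta^\epsilon_n=\theta_n-\epsilon$ otherwise. Leave the zero thresholds unchanged. Because the $B_n$ are nested, $\theta^\epsilon$ is a valid threshold sequence for small $\epsilon>0$.

As $\epsilon\to0$, we have $G(\theta^\epsilon_n)\to\mu(B_n)$. So $\Phi(\theta^\epsilon)$ converges to the payoff of $(p^\theta,\kappa)$. For all but countably many $\epsilon$, no $\theta^\epsilon_n$ is an atom of $\mu$. For these $\epsilon$, Lemma 1(b) gives $Val(p^{\theta^\epsilon})=\Phi(\theta^\epsilon)$. Both inequalities follow. ∎

**Proof of Lemma 4.** By Lemma 1(a), a finitely supported strategy has the same $Val$ in every game in which it is available. So $SVal_N$ is nondecreasing and at most $SVal_\infty$.

Now let $p$ have infinite support and $Val(p)>-\infty$. Write $\ell=S-u$ for the voter's loss, which is nonnegative in every play. Put $\lambda(R)=\sup_{k\in BR_R(p)}\ell(p,k)$. For large $M$, let $p^M$ be $p$ conditioned on $n_{cast}\le M$.

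Against $p^M$, cheating in round $k\le M$ gives the device
$$\frac{g_k(R)+(1-R)T_{M+1}}{1-T_{M+1}},$$
where $g_k$ and $T$ refer to $p$. So $BR_R(p^M)$ consists of the maximizers of $g_k(R)$ over $k\le M$. Let $k_M(R)$ be the earliest of them among those worst for the voter.

If $k_M(R)\in BR_R(p)$, put $e_M(R)=0$. Otherwise put $e_M(R)=AT_{k_M(R)}$. In the latter case, all best responses to $p$ exceed $M$. By (2), $\ell(p,k)\le\ell(p,k')+AT_k$ whenever $k\le k'\le\infty$. So, in both cases,
$$\ell(p^M,k_M(R))\le\frac{\ell(p,k_M(R))}{1-T_{M+1}}\le\frac{\lambda(R)+e_M(R)}{1-T_{M+1}}.$$

If $R$ has a finite best response to $p$, then $e_M(R)=0$ eventually. Otherwise all $g_k(R)$ are negative and tend to 0, so $k_M(R)\to\infty$ and $e_M(R)\to0$. Since $0\le e_M\le A$, bounded convergence gives $\liminf_M Val(p^M)\ge Val(p)$. ∎

**Proof of Theorem 2.** Let $N$ be finite, and put $f(m,k)=u(\gamma_m(R),k)$. Every $k\le m$ is a best response to $\gamma_m(R)$. Since $\Theta=\{R\}$ and compression does not decrease the payoff, Lemmas 2 and 3 give
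$$SVal_N=\max_{1\le k\le m\le N}f(m,k).$$

By (3), for $1\le k<m$,
$$f(m,k+1)-f(m,k)=\frac{R^{k-1}}{Z_m(R)}\Big(A-FR-c\sum_{j=2}^{m-k}R^j\Big). \tag{8}$$
The bracket is strictly increasing in $k$. Hence
$$f(m,k)<\max\{f(m,1),f(m,m)\}\qquad\text{for }1<k<m. \tag{9}$$

Now $f(m,1)=E_m(R)$ is strictly increasing in $m$, because $F>c$. For $f(m,m)=L_m(R)$, the identities $Z_{m+1}=Z_m+R^m=1+RZ_m$ give
$$L_{m+1}(R)-L_m(R)=\frac{R^{m-1}}{Z_m(R)Z_{m+1}(R)}\Big(A-c\sum_{j=1}^m(m+1-j)R^j\Big). \tag{10}$$
The sum increases strictly to infinity with $m$. So $L_m$ increases strictly up to $m^*$, is nonincreasing afterwards, and eventually decreases strictly. This proves the formula for finite $N$. Lemma 4 gives it for $N=\infty$.

If $Fail_D\ge Succ_D$, then $R\le\frac12$, and the bracket in (8) exceeds $F(1-R)-cR^2/(1-R)>0$. Thus $E_m(R)\le L_m(R)$ for all $m$, and the last claims follow. ∎

**Proof of Theorem 3.**

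*Ad 1, point mass, finite $N$.* Suppose that $Val(p)=SVal_N$, and take $k\in BR_R(p)$. By Lemma 3, $p$ maximizes $u(\cdot,k)$ over the polytope $P(k)$. So $p$ is a convex combination of extreme points with payoff $SVal_N$.

Take such an extreme point. It compresses to some $\gamma_m(R)$, with round $k$ renumbered as $j\le k$. If $j<k$, compression saves an audit with positive probability. Then $f(m,j)>SVal_N$, which is impossible. So no round before $k$ is deleted, and $f(m,k)=SVal_N$.

If $k\ge2$, then $m=k$ by (9). If $k=1$, then $m=N$, since $E_m$ is strictly increasing. In both cases the extreme point is $\gamma_m(R)$ itself, with $m\ge2$ determined by $k$. Hence $p=\gamma_m(R)$.

But $m-1$ is a best response to this strategy, and (8) gives $f(m,m-1)<f(m,m)\le SVal_N$. This contradicts $Val(p)=SVal_N$.

*Ad 1, point mass, $N=\infty$.* Take any $p$, and let $g=\max_{k\le\infty}g_k(R)\ge0$.

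If $g=0$, then $\infty$ is a best response, and $T_{n+1}\ge RT_n$ for all $n$. By (2) and (10),
$$Val(p)\le L_\infty(R)<L_{m^*}(R)\le SVal_\infty.$$

If $g>0$, choose $M\ge2$ with $RT_M<g$. Move all the probability of later rounds to round $M$. This preserves $T_1,\dots,T_M$. Both before and after the change, the choices $k\ge M$ give the device less than $g$. So the best responses are unchanged, and by (2) so is $Val$. The finite case now gives $Val(p)<SVal_M\le SVal_\infty$.

*Ad 1, atomless prior.* Here $G$ is continuous, and Lemma 1(b) gives $Val(p^\theta)=\Phi(\theta)$ for every $\theta$. By Lemmas 3 and 4, there are threshold sequences $\theta^i$ with $\Phi(\theta^i)\to SVal_N$. Passing to a subsequence, we may assume that they converge coordinatewise to some $\theta$.

Suppose that all $\theta_n$ equal 1, which is possible only for $N=\infty$. Then, along the sequence, $T_n\to1$ and $x_n\to1$ for each $n$. So the expected number of audits, $\sum_{n\ge0}x_nT_{n+2}$, tends to infinity. This contradicts $SVal_\infty\ge-F$, the payoff of casting at once.

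Hence some $\theta_n<1$. For large $i$, the weights of $\theta^i$ are then dominated by a single summable geometric sequence. So $p^{\theta^i}\to p^\theta$ coordinatewise. The terms of $S-\Phi=\sum_np_n(S-U_n)$ are nonnegative, and each of them converges. Fatou's lemma gives $\Phi(\theta)\ge SVal_N$.

*Ad 2.* Let $N$ be finite and $x_N=0$. Put $y_n=v+c\sum_{j=0}^{n-1}x_j$. Using (4) and $w_{n+1}=\theta_nw_n$, we obtain
$$\sum_{n=1}^Nw_n\big(U_n(x)-v\big)=-F-v+\sum_{n=1}^{N-1}w_n\big[(A-F\theta_n)x_n-\theta_ny_n\big]. \tag{11}$$

Set $x_n=G(\theta_n)$, so that $y_1=v+c$ and $y_{n+1}=y_n+cG(\theta_n)$. Unrolling the definition of $W$ shows that the supremum of the last sum over $1\ge\theta_1\ge\dots\ge\theta_{N-1}\ge0$ is $W_{N-1}(v+c,1)$. Thus
$$W_{N-1}(v+c,1)-F-v=\sup_\theta\Big(\sum_{n=1}^N w_n\Big)\big(\Phi(\theta)-v\big).$$
Since $1\le\sum_nw_n\le N$, the right-hand side is positive, zero or negative exactly when $\sup\Phi-v$ is. Lemmas 3 and 4 complete the argument.

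*Ad 3, finite $N$.* Take the equilibrium constructed in the proof of Theorem 1. Replace $\theta_{N-1}$ by $\theta_{N-2}$, and call the resulting strategy $p'$. Against the device's equilibrium strategy the voter is indifferent, so $p'$ still earns $NVal_N$.

Now let the device cheat in round $N$ whenever it would have cheated in round $N-1$. By Lemma 1(b), the modified strategy is a best response to $p'$. By (3), the voter's payoff becomes
$$NVal_N+q_{N-1}\big(Ap'_{N-1}-Fp'_N\big).$$
This exceeds $NVal_N$, since $q_{N-1}>0$, $p'_{N-1}\ge p'_N>0$ and $A>F$. By Lemma 3, it is at most $SVal_N$.

*Ad 3, $N=\infty$.* Apply Lemmas 3 and 4 to the thresholds of $\gamma_m(t)$. For every horizon $N$ and every finite $m\le N$, this gives
$$SVal_N\ge(1-G(t))\,E_m(t)+G(t)\,L_m(t). \tag{12}$$
For $t<1$, summing the geometric series gives
$$E_m(t)=E_\infty(t)-\frac{(F-c)(1-t)t^m}{1-t^m},\qquad L_m(t)=L_\infty(t)+\frac{t^{m-1}\big(cmt-A(1-t)\big)}{1-t^m}. \tag{13}$$

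Let $\tau=1/\beta$. The roots satisfy $A\alpha\beta=F-c$ and $A(1-\alpha)(\beta-1)=c$. Hence
$$E_\infty(\tau)=L_\infty(\tau)=A\alpha-F=NVal_\infty.$$

Suppose that $G(\tau)>0$. At $t=\tau$, the right-hand side of (12) minus $NVal_\infty$ equals
$$\frac{\tau^{m-1}}{1-\tau^m}\Big[G(\tau)\big(cm\tau-A(1-\tau)\big)-(1-G(\tau))(F-c)(1-\tau)\tau\Big].$$
This is positive for large $m$.

Suppose instead that $G(\tau)=0$. Take $t\in(\tau,1)$ and let $m\to\infty$ in (12). We obtain
$$SVal_\infty-NVal_\infty\ge(t-\tau)\Big[(1-G(t))(F-c)-\frac{c\,G(t)}{(1-t)(1-\tau)}\Big].$$
By right-continuity, $G(t)\to0$ as $t\downarrow\tau$. So the right-hand side is positive for $t$ close to $\tau$.

*Ad 4.* Put $t=r/(1+r)$. Then $G(t)=1$ and $L_\infty(t)=S-cr$. By (12), $SVal_N\ge L_m(t)$ for every finite $m\le N$.

For finite $N$, take $m=N$. Since $1-t\le1-t^N$, (13) gives $L_N(t)>S-cr-At^{N-1}$. For $N=\infty$, take any $m$ with $cmt>A(1-t)$. The last claim is (12) with $t=1$. ∎

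**Proof of Corollary 1.** Let $\mu$ be uniform on a list of $K$ types. Let $\mathcal O$ consist of $(0,0)$ and the pairs $(R,G(R-))$ and $(R,G(R))$ for the types $R$ in the list. These at most $2K+1$ pairs form a chain in the coordinatewise order. Let $\top$ be its largest element.

We claim that $SVal_N$ is the maximum of $\sum_np_n^\theta U_n(x)$ over nonincreasing sequences $(\theta_n,x_n)_{1\le n<N}$ in $\mathcal O$, with $x_N=0$. The reduction in the proof of Lemma 3, with $x_n=\mu(B_n)$, shows that such sequences suffice. Conversely, each such sequence defines nested sets $B_n$, equal to $(0,\theta_n)$ or $(0,\theta_n]$, of measure $x_n$. By Lemma 1(b), the rule $\kappa(R)=1+|\{n:R\in B_n\}|$ selects best responses to $p^\theta$. So the payoff is at most $SVal_N$, by Lemma 3.

Introduce variables $v$ and $X_{n,i,a}$ for $0\le n<N$, $0\le i\le(N-1-n)K$ and $a\in\mathcal O$. Minimize $v$ subject to $X_{0,i,a}=0$, $\ v+F\ge X_{N-1,0,\top}$, and
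$$X_{n,i,a}\ge(A-Ft)x-t\big(v+c+ci/K\big)+t\,X_{n-1,\,i+Kx,\,b}$$
for all $n\ge1$ and all $b=(t,x)\in\mathcal O$ with $b\le a$. These are $O(N^2K^3)$ linear constraints.

For fixed $v$, induction on $n$ shows that the least $X_{N-1,0,\top}$ allowed by the recursive constraints is the maximum of the last sum in (11) over the above sequences. So $v$ is feasible iff the left-hand side of (11) is nonpositive for all of them, that is, iff $v\ge SVal_N$.

For an arbitrary prior, the distribution function of the quantile prior differs from $G$ by at most $1/(2K)$ everywhere. By (4), the coefficient of $G(\theta_n)$ in $\Phi(\theta)$, for $1\le n<N$, is $Ap_n-Fp_{n+1}-cT_{n+2}$. Since $p_{n+1}\le p_n$, its absolute value is at most $Ap_n+c$. Thus every $\Phi(\theta)$ changes by at most $(A+cN)/(2K)$. By Lemma 3, so does $SVal_N$. ∎
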